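# Gaussianization of Poisson point processes in arbitrary dimension with application to intensity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Poisson integral of a function with values in a Euclidean unit ball can be randomly reweighted, without knowledge of the intensity, so that it becomes nearly Gaussian around its true mean. The covariance Σ grows to at most (1+η)Σ + Ctη⁻²I, the error in total variation is of order tr(Σ)e⁻ᵗ, and no constant depends on the dimension. As an application, Poisson intensity estimation and Gaussian white noise can be simulated from each other with 1+o(1) times as many observations. This holds for intensities bounded away from zero and infinity which, together with their square roots, lie in a regular linear space of dimension o(n/log n). For step functions this range is sharp.

**Keywords.** Poisson point process, Gaussian approximation, total variation, Le Cam deficiency, intensity estimation

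## 1. Introduction

Much of the statistical theory of Poisson point processes (PPPs) is modelled on that of the Gaussian sequence model, and concentration inequalities are the usual bridge between the two. Reynaud-Bouret [Rey03] and Kroll [Kro16], the latter building on [KR05], proved Talagrand-type inequalities for PPPs and used them to redo Gaussian model selection for intensities. Each further Gaussian result then needs a new proof. We ask whether the Poisson data can instead be made Gaussian once and for all.

The paper has two parts. The first concerns the integral of a bounded vector-valued function against a PPP with unknown intensity. We give the points i.i.d. weights, nearly all equal to one, and add a little Gaussian noise. The result is Gaussian around the true mean up to an error in total variation that can be made exponentially small. Its covariance exceeds that of the integral only by a factor 1+η and a ridge term. A version for means of bounded i.i.d. vectors follows. The second part applies this to intensity estimation.

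Classical high-dimensional approximations concern the unmodified sum. Over convex sets they need the dimension to be at most a small power of the sample size [Ben03], and the central limit theorem can fail once the dimension exceeds √n [Por86]. Larger dimensions are reached by restricting to rectangles [CCKK26] or by settling for a coupling [EMZ20, CMU26]. The errors in these results decay polynomially. By modifying the statistic, we cover all Borel sets with errors smaller than any power of n. For isotropic summands of norm O(√k), the dimension k may be any o(n/log n).

Nussbaum [Nus96] proved asymptotic equivalence of density estimation, Poisson processes and white noise under Hölder smoothness above 1/2; see also [BCLZ04]. The bounds for models with k cells in [Car02, BCLZ04] require k = o(√n). The counterexample in [BZ98] and the lower bounds in [RS18] show that the underlying obstruction is real. Additional observations were used in [LZ07] to justify Poissonization. We show that a vanishing proportion of them moves the threshold for *Gaussian* approximation from √n to n/log n. Here the intensities must be bounded above and below, and they and their square roots must be well approximated by the model space.

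Several ideas are borrowed. Prescribing the variance of a mean by weighting goes back to Stein [Ste45]. Truncated signed kernels are used to change a noise distribution in [MW15, BBH18, LBP24]; applied separately to each point, such a device costs a logarithmic factor in the covariance. Our weights come from Blackwell's unbiased sequential estimation [Bla47], in the spirit of Bernoulli factories [KO94, NP05]. We have not found the resulting theorems in the literature.

Section 2 states the probabilistic results and Section 3 treats intensity estimation. Proofs are in the appendix.

## 2. Gaussianization of Poisson point processes

Let $N=\sum_i\delta_{X_i}$ be a PPP with finite intensity measure $\Lambda$ on a Polish space $\mathbb X$. Let $\Phi:\mathbb X\to\mathbb R^k$ be measurable with Euclidean norm $|\Phi|\le1$, and put
$$S=\int\Phi\,dN,\qquad m=\int\Phi\,d\Lambda,\qquad \Sigma=\int\Phi\Phi^\top d\Lambda .$$
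Thus $S$ has mean $m$ and covariance $\Sigma$. We write $\preceq$ for the order of symmetric matrices, $A_+$ for the positive part, and $d_{TV}$ for the total variation distance between laws. The vector $G$ is standard Gaussian and independent of everything else.

For $\eta\in(0,1]$, $t\ge1$ and a numerical constant $C_0$ fixed in Appendix A, consider symmetric matrices $\Gamma$ with
$$\Gamma\succeq(1+\eta)\Sigma+C_0\,t\,\eta^{-2}I. \tag{1}$$

**Theorem 2.1.** *For each $\eta\in(0,1]$ there is a law $\pi$ on $\mathbb R\times[0,\infty)$, depending only on $\eta$, with the following property. Let $(W_i,V_i)$ be i.i.d. with law $\pi$ and independent of $N$, and set*
$$Y=\sum_iW_i\Phi(X_i)+\Big(\Gamma-\sum_iV_i\Phi(X_i)\Phi(X_i)^\top\Big)_+^{1/2}G .$$
*Then, for every $\Lambda$ and $t\geq 1$ satisfying (1),*
$$d_{TV}\big(Y,\mathcal N(m,\Gamma)\big)\le\operatorname{tr}(\Sigma)\,e^{-t}.$$

The construction does not involve $\Lambda$, and $(W_i,V_i)=(1,1)$ with probability $1-O(\eta^3)$. If no bound on $\Sigma$ is known, $\Gamma$ can be chosen from the data. In the next two statements $C$ is a numerical constant.

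**Corollary 2.2.** *For $\eta\in(0,1]$ and $t\ge1$ there are randomized statistics $\widehat m,\widehat\Gamma$ of $N$ such that, for every finite $\Lambda$,*
$$d_{TV}\big((\widehat m,\widehat\Gamma),\,(m+\widehat\Gamma^{1/2}G,\widehat\Gamma)\big)\le2\operatorname{tr}(\Sigma)e^{-t}.$$
*Moreover, $\widehat\Gamma\preceq(1+\eta)\Sigma+Ct\eta^{-2}I$ with probability at least $1-\operatorname{tr}(\Sigma)e^{-t}$.*

**Corollary 2.3.** *Let $X_1,\dots,X_n$ be i.i.d. in the unit ball of $\mathbb R^k$, let $\eta\in(0,1]$, and let $1\le t\le\eta^2n/C$. There are randomized statistics $\widehat m,\widehat\Gamma$ such that, for every law of $X_1$,*
$$d_{TV}\big((\widehat m,\widehat\Gamma),\,(\mathbb EX_1+\widehat\Gamma^{1/2}G,\widehat\Gamma)\big)\le4ne^{-t}.$$
*Moreover, $n\widehat\Gamma\preceq(1+\eta)\operatorname{Cov}(X_1)+\frac{Ct}{\eta^2n}I$ with probability at least $1-4ne^{-t}$.*

When $\Lambda$ is known, no reweighting is needed. Adding an *independent* vector suffices.

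**Theorem 2.4.** *Assume (1).*

a) *There is a random vector $R$, independent of $N$, with*
$$d_{TV}\big(S+R,\mathcal N(m,\Gamma)\big)\le\operatorname{tr}(\Sigma)e^{-t}.$$

b) *For every countable $\mathcal S\subset\mathbb R^k$ and every real $x$,*
$$\mathbb P\Big(\sup_{s\in\mathcal S}\langle s,S-m\rangle>x\Big)\le3\,\mathbb P\Big(\sup_{s\in\mathcal S}\langle s,\Gamma^{1/2}G\rangle>x\Big)+6\operatorname{tr}(\Sigma)e^{-t}.$$

Statement b) bounds suprema of the type studied in [Rey03, Kro16] by Gaussian suprema. It does not give concentration around the Poisson mean.

**Remark 2.5.** The exponent of $\eta$ in (1) is optimal for statement a). Take $k=1$, $\Phi=1$ and $\Sigma=M\to\infty$. With $t=7\log M$ and $\eta=(t/M)^{1/3}$, the error is $M^{-6}$ and the excess variance $D=\Gamma-M$ is $O(M^{2/3}\log^{1/3}M)$.

Conversely, suppose that some $R$ achieves error $M^{-6}$ with $0\le D\le M$. Then $\mathbb P(|R|>2M)\le2M^{-6}$. After truncating $R$ at $2M$, the first four cumulants of $S-M+R$ are those of $\mathcal N(0,\Gamma)$ up to $o(1)$. The truncated $R$ therefore has cumulants $\kappa_2=D+o(1)$ and $\kappa_3,\kappa_4=-M+o(1)$. The Cauchy–Schwarz inequality $\kappa_3^2\le\kappa_2(\kappa_4+3\kappa_2^2)$ forces $D\ge M^{2/3}/2$ for large $M$.

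## 3. Non-parametric intensity estimation

### 3.1. Model assumptions

Let $\mu$ be a probability measure on $\mathbb X$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. In the experiment $\mathcal P_n$ we observe a PPP with intensity $n\lambda\,d\mu$. For integer $n$ this is equivalent to observing $n$ i.i.d. PPPs with intensity $\lambda$, as in [Kro16]. In the experiment $\mathcal G_n$ we observe
$$dY=2\sqrt\lambda\,d\mu+n^{-1/2}dW,$$
where $W$ is white noise on $L^2(\mu)$. For experiments $\mathcal E=(P_\lambda)$ and $\mathcal F=(Q_\lambda)$ indexed by $\lambda\in\Theta$, the deficiency is
$$\delta(\mathcal E,\mathcal F)=\inf_K\sup_{\lambda\in\Theta}d_{TV}(KP_\lambda,Q_\lambda),$$
where $K$ runs over Markov kernels.

**Assumption A.** $\mathcal V$ is a $k$-dimensional space of bounded measurable functions, and for some $B\ge1$:

- (A1) $\|h\|_\infty^2\le Bk\|h\|^2$ for all $h\in\mathcal V$;
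- (A2) there is a set $\mathcal D$ of at most $Bk$ points with $\|h\|_\infty\le B\max_{\mathcal D}|h|$ for all $h\in\mathcal V$.

Step functions on cells of equal measure satisfy this assumption. So do the trigonometric polynomials of a given degree on $[0,1]^d$, with $B$ depending only on $d$. We write $\psi=(\psi_1,\dots,\psi_k)$ for an orthonormal basis of $\mathcal V$. Condition (A1) says that $|\psi|^2\le Bk$.

### 3.2. Gaussian Fourier coefficients

The first result needs neither smoothness nor a lower bound on $\lambda$. Put $\beta=\int\psi\lambda\,d\mu$.

**Proposition 3.1.** *Assume (A1), and let $\eta\in(0,1]$ and $\lambda_+>0$. There is a randomized statistic $\widetilde\beta$ in $\mathcal P_n$ such that, for all $0\le\lambda\le\lambda_+$,*
$$d_{TV}\Big(\widetilde\beta,\ \mathcal N\big(\beta,\tfrac{(1+\eta)\lambda_+}{n}I\big)\Big)\le Cn\exp(-c\,\eta^3n/k).$$
*The constants $c,C>0$ depend only on $B$ and $\lambda_+$.*

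For $k\le n/\log^5n$ and $\eta=1/\log n$, the error is smaller than any power of $n$. Every procedure for the Gaussian sequence model that uses these $k$ coefficients can then be run on $\widetilde\beta$. Its risk under any polynomially bounded loss is the Gaussian risk up to a negligible term. For such losses, Gaussian oracle inequalities like those of [BM01] carry over with their constants.

### 3.3. Asymptotic equivalence with additional observations

Let $\Theta$ be any set of intensities with $0<\lambda_-\le\lambda\le\lambda_+$, and put
$$r=\sup_{\lambda\in\Theta}\Big(\inf_{h\in\mathcal V}\|\lambda-h\|_\infty+\inf_{h\in\mathcal V}\|\sqrt\lambda-h\|_\infty\Big).$$

**Theorem 3.2.** *Under Assumption A, for all $n\ge1$ and $\eta\in(0,1]$,*
$$\delta(\mathcal P_{(1+\eta)n},\mathcal G_n)+\delta(\mathcal G_{(1+\eta)n},\mathcal P_n)\le C\big(n\exp(-c\,\eta^3n/k)+\sqrt n\,r\big). \tag{2}$$
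*The constants $c,C>0$ depend only on $B,\lambda_-,\lambda_+$.*

The range of dimensions cannot be enlarged.

**Theorem 3.3.** *Let $0<\lambda_-<\lambda_+$, and let $\Theta_n$ consist of all step functions on $k_n$ equal cells of $[0,1]$ with values in $[\lambda_-,\lambda_+]$. The left-hand side of (2) tends to zero for some sequence $\eta_n\to0$ if and only if $k_n\log n/n\to0$.*

In the following examples $\eta$ is fixed and $\lambda\geq\lambda_->0$.

**Example 3.4 (Hölder balls).** For a periodic Hölder ball of order $p$ on $[0,1]^d$, Jackson's theorem gives $r\lesssim k^{-p/d}$. Taking $k$ to be a small multiple of $n/\log n$ bounds (2) by $Cn^{1/2-p/d}(\log n)^{p/d}$. For comparison, the lower bound of [RS18, Theorem 3] for $d=1$ and $\eta=0$ is $n^{(1-2p)/(4p+2)}$ when $p>1/2$. It is never smaller than $n^{-1/2}$.

**Example 3.5 (Analytic functions).** For a Fourier ellipsoid on $[0,1]$ with weights $e^{\rho|j|}$, both $\lambda$ and $\sqrt\lambda$ extend boundedly to a fixed complex strip. Hence $r\lesssim e^{-ck}$, and $k\asymp\sqrt n$ bounds (2) by $Ce^{-c\sqrt n}$.

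## Appendix A. Proofs of Theorems 2.1 and 2.4

### A.1. Notation and preparatory results

In this appendix $C$ denotes numerical constants and $0<\varepsilon\le1/12$. Let $\xi$ be standard normal, let $\phi_v$ be the $\mathcal N(0,v)$ density, and put
$$e_a(w,v)=\exp(aw-a^2v/2).$$

For $|a|\le\varepsilon$ and $T\ge\varepsilon^{-2}$, let $\mathcal U(a,T)$ be the set of measurable $u$ on $\mathbb R\times[0,\infty)$ such that
$$|u|\le e_a\qquad\text{and}\qquad u(w,v)=\mathbb E\,u(w+\sqrt{T-v}\,\xi,T)\quad\text{for }v\le T .$$
Such a function is smooth for $v<T$, where $\partial_vu=-\frac12\partial_w^2u$. Note that $e_a\in\mathcal U(a,T)$ for every $T$.

A functional is *admissible* if it has the form
$$\ell(u)=\sum_{i=0}^2\int\partial_w^iu\,d\mu_i,$$
with signed measures $\mu_i$ on $\mathbb R\times[0,2]$ satisfying $\int e^{|w|/2}d|\mu_i|<\infty$. It has *order* $j\in\{0,1,2,3\}$ if it vanishes on the first $j$ of the functions $1,\ w,\ w^2-v$. Equivalently, $\ell(e_a)=O(a^j)$ as $a\to0$.

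Let $(B_s)$ be a standard Brownian motion, and define
$$\tau=\inf\{s\ge1:|B_s|\le2s\},\qquad\kappa=\text{law of }(B_\tau/\varepsilon,\ \tau/\varepsilon^2).$$
Let $\mathbb P_a$ give $B$ the drift $a/\varepsilon\in[-1,1]$. For $s\ge1$ we have $\mathbb P_a(\tau>s)\le\mathbb P(|B_s|>s)\le e^{-s/2}$. Thus $\tau$ is finite, and $e_a(B_\tau/\varepsilon,\tau/\varepsilon^2)$ is the density of $\mathbb P_a$ on $\mathcal F_\tau$. In particular,
$$\kappa(e_a)=1,\qquad\int e^{\varepsilon^2v/4}e_a\,d\kappa\le C. \tag{3}$$

The first lemma represents admissible functionals by *bounded* densities with respect to $\kappa$.

**Lemma A.1.** *There is a linear map $\ell\mapsto h_\ell$ on admissible functionals, sending evaluation at the origin to $1$, with the following property. If $\ell$ has order $j$, then for all $u\in\mathcal U(a,T)$,*
$$|h_\ell|\le C_\ell\,\varepsilon^j,\qquad|\kappa(h_\ell u)-\ell(u)|\le C_\ell\,\varepsilon^je^{-\varepsilon^2T/2},$$
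*where $C_\ell$ depends only on $\ell$. In particular, $\kappa(h_\ell e_a)=\ell(e_a)$.*

*Proof.* We first find the law of $B_1$ given $\mathcal H=\sigma(B_\tau,\tau)$. It is the same under every $\mathbb P_a$, because the density of $\mathbb P_a$ is $\mathcal H$-measurable.

On $\{\tau=1\}$ we have $|B_1|\le2$. On $\{\tau>1\}$, $B_1$ has the sign of $B_\tau$. By the first-passage density for a line, $z=|B_1|-2>0$ has conditional density proportional to
$$\phi_1(2+z)\,z\exp\Big(-\frac{(z-2(\tau-1))^2}{2(\tau-1)}\Big)\ \propto\ z\exp\Big(-\frac{z^2}{2}\,\frac{\tau}{\tau-1}\Big).$$
So $|B_1|-2$ is conditionally dominated by a variable with density $ze^{-z^2/2}$. For $y\ge0$ this gives
$$\mathbb E\big[(1+|B_1|)^{10}e^{y|B_1|-y^2/2}\,\big|\,\mathcal H\big]\le e^{2y}\int_0^\infty(3+z)^{10}ze^{-(z-y)^2/2}dz\le Ce^{3y}. \tag{4}$$

For $v\le2$ put $L(w,v)=\phi_{1-\varepsilon^2v}(B_1-\varepsilon w)/\phi_1(B_1)$, and define
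$$h_\ell(B_\tau/\varepsilon,\tau/\varepsilon^2)=\mathbb E[\ell(L)\mid\mathcal H].$$
The second-order Taylor polynomial of $L$ in $\varepsilon$ is
$$1+\varepsilon wB_1+\tfrac12\varepsilon^2(w^2-v)(B_1^2-1).$$
Every derivative of $L$ in $(\varepsilon,w)$ of order at most five is bounded by
$$C(1+|w|)^{10}(1+|B_1|)^{10}\exp\big(\varepsilon|w||B_1|-\varepsilon^2w^2/2\big).$$
The functional $\ell$ annihilates the Taylor terms of degree below $j$. The integral form of the remainder, (4) and $3\varepsilon\le1/4$ therefore yield
$$\mathbb E\big[|\ell(L)|\,\big|\,\mathcal H\big]\le C_\ell\,\varepsilon^j. \tag{5}$$
This proves the first bound. The same estimates justify exchanging $\ell$ and expectations below.

Let $M_s=u(B_s/\varepsilon,s/\varepsilon^2)$ and $T'=\varepsilon^2T$. Then $M$ is a martingale on $[0,T']$, and $u(w,v)=\mathbb E[L(w,v)M_1]$ for $v\le2$. Hence
$$\ell(u)=\mathbb E[\ell(L)M_{\tau\wedge T'}],\qquad\text{while}\qquad\kappa(h_\ell u)=\mathbb E[\ell(L)M_\tau].$$
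Since $|u|\le e_a$, the difference is at most $2\,\mathbb E_a[|\ell(L)|;\tau>T']$. By (5), this is at most $2C_\ell\varepsilon^je^{-T'/2}$. The last assertion follows by letting $T\to\infty$. ∎

We need four *link functions* $\varphi(a)=\ell_\varphi(e_a)$, each satisfying $\varphi(a)=1+a+\frac{1-\alpha}{2}a^2+O(a^3)$. In the table, $\zeta$ has the Gamma law with shape $1/2$ and rate $1$.

| $\varphi(a)$ | $\ell_\varphi(u)$ | $\alpha$ |
|---|---|---|
| $1+a$ | $(u+\partial_wu)(0,0)$ | $1$ |
| $e^a$ | $u(1,0)$ | $0$ |
| $(1+a/2)^2$ | $(u+\partial_wu+\frac14\partial_w^2u)(0,0)$ | $1/2$ |
| $2\sqrt{1+a}-1$ | $2\,\mathbb E(u+\partial_wu)(-\zeta,0)-u(0,0)$ | $3/2$ |

**Lemma A.2.** *For each link and all sufficiently small $\varepsilon$, there are a probability measure $\pi$ and a finite measure $\pi'$ with the following properties, where $\Pi=\pi+\pi'$.*

a) *$\Pi\le\delta_{(1,\alpha)}+C\varepsilon^3\kappa$ and $\pi'\le C\varepsilon^3\kappa$.*

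b) *For $|a|\le\varepsilon$, $\ \pi(e_a)=\varphi(a)$ and $\pi'(e_a-1)=1+a+\frac{1-\alpha}2a^2-\varphi(a)$.*

c) *For $u\in\mathcal U(a,T)$,*
$$\big|\Pi\big(u-u(0,0)\big)-\partial_wu(0,0)+(1-\alpha)\partial_vu(0,0)\big|\le C\varepsilon^3e^{-\varepsilon^2T/2}.$$

*For $\varphi(a)=1+a$ one can take $\pi'=0$. For $\varphi(a)=e^a$ one can take $\pi=\delta_{(1,0)}$.*

*Proof.* Let $\ell_0(u)=u(1,\alpha)$. The functional $\ell_0(u)-u(0,0)$ has order 1, so $\frac12\le h_{\ell_0}\le2$ for small $\varepsilon$. The functionals
$$\ell_1=\ell_\varphi-\ell_0,\qquad\ell_2(u)=\Big(u+\partial_wu+\frac{1-\alpha}2\partial_w^2u\Big)(0,0)-\ell_\varphi(u)$$
have order 3. With $p=2C_{\ell_1}\varepsilon^3$, set
$$\pi=(1-p)\delta_{(1,\alpha)}+(h_{\ell_1}+p\,h_{\ell_0})\kappa,\qquad\pi'=(C_{\ell_2}\varepsilon^3+h_{\ell_2})\kappa .$$
Both measures are non-negative and satisfy a).

By Lemma A.1, $\pi(u)=\ell_\varphi(u)$ and $\pi'(u-u(0,0))=\ell_2(u)$ up to an error $C\varepsilon^3e^{-\varepsilon^2T/2}$. There is no error for $u=e_a$. This gives b), and $a=0$ shows that $\pi$ has mass one. Adding the two relations and using $\partial_vu=-\frac12\partial_w^2u$ gives c).

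In the two special cases $\ell_2=0$ and $\ell_1=0$, respectively, and the corresponding constant may be taken to be zero. ∎

The next lemma is a Poisson form of the matrix Chernoff bound; compare [AW02, HKZ12].

**Lemma A.3.** *Let $(r_i,H_i)$ be a PPP with intensity $dr\otimes Q$. Here $r\in[0,1]$, and $Q$ is a finite measure on symmetric matrices with $\int e^{\|H\|}dQ<\infty$. Let $D\succeq\int(e^H-I)\,dQ$ and $M_r=\sum_{r_i\le r}H_i-rD$. Then, for $s\ge2$,*
$$\mathbb P\Big(\sup_{r\le1}\lambda_{\max}(M_r)>s\Big)\le2e^{-s}\operatorname{tr}\Big(D-\int H\,dQ\Big).$$

*Proof.* Let $g(M)=\operatorname{tr}(e^M-I-M)\ge0$. By the Golden–Thompson inequality $\operatorname{tr}e^{M+H}\le\operatorname{tr}(e^Me^H)$, the generator applied to $g$ is at most
$$\operatorname{tr}\Big(e^M\Big[\int(e^H-I)\,dQ-D\Big]\Big)+\operatorname{tr}\Big(D-\int H\,dQ\Big).$$
The first term is non-positive and the second is non-negative. Apply Dynkin's formula at the first time $\lambda_{\max}(M_r)>s$. At that time $g\ge e^s-1-s\ge e^s/2$. ∎

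### A.2. The main estimate

Fix a link. Give the points of $N$ independent uniform times in $[0,1]$ and independent marks with law $\pi$. Add an independent PPP $N'$ with intensity $dr\otimes\Lambda\otimes\pi'$. The union $\{(r_i,x_i,w_i,v_i)\}$ has intensity $dr\otimes\Lambda\otimes\Pi$. Define
$$U_r=\sum_{r_i\le r}w_i\Phi(x_i)-rm,\qquad A_r=\sum_{r_i\le r}v_i\Phi(x_i)\Phi(x_i)^\top+r(1-\alpha)\Sigma,$$
$$\Omega=\{A_1\preceq\Gamma\},\qquad Y^\circ=U_1+(\Gamma-A_1)_+^{1/2}G .$$

**Proposition A.4.** *Let $c_0>0$ be a sufficiently small numerical constant, $\varepsilon=c_0\eta$ and $C_0=10/c_0^2$. Assume (1), and let $\theta\in\mathbb R^k$ satisfy $|\langle\theta,\Phi\rangle|\le\varepsilon$ on $\mathbb X$. Then, for every measurable $f$ with $|f|\le1$,*
$$\Big|\mathbb E\big[f(Y^\circ)e^{\langle\theta,Y^\circ\rangle-\theta^\top\Gamma\theta/2};\Omega\big]-\mathbb Ef(\Gamma\theta+\Gamma^{1/2}G)\Big|\le\operatorname{tr}(\Sigma)e^{-t}. \tag{6}$$
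*Moreover, $\Gamma-A_1\succeq\eta\Sigma/2$ with probability at least $1-\operatorname{tr}(\Sigma)e^{-t}$.*

*Proof.* Write $a(x)=\langle\theta,\Phi(x)\rangle$. By Lemma A.2 b),
$$\mathcal E_r=\exp\big(\langle\theta,U_r\rangle-\theta^\top A_r\theta/2\big)$$
is a martingale with mean one. Under $\mathbb P^\theta=\mathcal E_1\mathbb P$, the marked points form a PPP with intensity $e_{a(x)}(w,v)\,dr\,d\Lambda\,d\Pi$.

*Step 1: the remaining covariance stays large.* Put $b=\varepsilon^2/4$. By (3) and Lemma A.2 a), for $|a|\le\varepsilon$,
$$\int(e^{bv}-1)e_a\,d\Pi\le(e^{b\alpha}-1)e^\varepsilon+C\varepsilon^3\le b(\alpha+C_1\varepsilon).$$
Since $|\Phi|\le1$, we have $e^{bv\Phi\Phi^\top}-I\preceq(e^{bv}-1)\Phi\Phi^\top$. So Lemma A.3 applies under $\mathbb P^\theta$ with $H=bv\Phi\Phi^\top$, $D=b(\alpha+C_1\varepsilon)\Sigma$ and $s=2t$. Here $M_r=b\,(A_r-r(1+C_1\varepsilon)\Sigma)$.

Therefore, outside an event of $\mathbb P^\theta$-probability at most $C\varepsilon^2\operatorname{tr}(\Sigma)e^{-t}$,
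$$A_r\preceq(1+C_1\varepsilon)\Sigma+8t\varepsilon^{-2}I\qquad\text{for all }r\le1 .$$
Choose $c_0\le1/(2C_1)$ and set $\rho=2t\varepsilon^{-2}$. By (1), the last display implies $\Gamma-A_r\succeq\eta\Sigma/2+\rho I$. With $\theta=0$ this proves the last assertion. For $\sigma=\inf\{r\le 1:\Gamma-A_r\not\succeq\rho I\}$ it also gives
$$\mathbb P^\theta(\sigma\le1)\le C\varepsilon^2\operatorname{tr}(\Sigma)e^{-t}. \tag{7}$$

*Step 2: an approximate martingale.* Let $\tilde f(y)=f(y)e^{\langle\theta,y\rangle-\theta^\top\Gamma\theta/2}$. Define
$$F(y,A)=\mathbb E\tilde f\big(y+(\Gamma-A)^{1/2}G\big)\quad\text{if }A\preceq\Gamma,$$
and $F=0$ otherwise. Then $F_r=F(U_r,A_r)$ satisfies $|F_r|\le\mathcal E_r$, and the left-hand side of (6) is $|\mathbb EF_1-F_0|$.

Fix $r<\sigma$ and $x$ with $\Phi(x)\ne0$, and consider
$$u_x(w,v)=\mathcal E_r^{-1}F\big(U_r+w\Phi(x),\,A_r+v\Phi(x)\Phi(x)^\top\big).$$
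Since $\Gamma-A_r\succeq\rho I$, the semigroup property of Gaussian laws shows that $u_x\in\mathcal U(a(x),\rho/|\Phi(x)|^2)$. The generator of $(U,A)$ applied to $F$ equals
$$\mathcal E_r\int\Big[\Pi\big(u_x-u_x(0,0)\big)-\partial_wu_x(0,0)+(1-\alpha)\partial_vu_x(0,0)\Big]\Lambda(dx).$$
By Lemma A.2 c) and $t\ge1$, the bracket is bounded in absolute value by
$$C\varepsilon^3e^{-t/|\Phi(x)|^2}\le C\varepsilon^3|\Phi(x)|^2e^{-t}.$$

Dynkin's formula applies because the jump rate is finite, $F$ is smooth where $A\prec\Gamma$, and $|F_r|\le\mathcal E_r$. It gives
$$|\mathbb EF_{\sigma\wedge1}-F_0|\le C\varepsilon^3\operatorname{tr}(\Sigma)e^{-t}.$$
Finally,
$$|\mathbb E(F_1-F_{\sigma\wedge1})|\le\mathbb E[\mathcal E_1+\mathcal E_\sigma;\sigma\le1]=2\,\mathbb P^\theta(\sigma\le1).$$
Together with (7), this proves (6) for small $c_0$. ∎

### A.3. Proofs of the theorems

Put $\Delta=\operatorname{tr}(\Sigma)e^{-t}$ and take $\theta=0$ in (6). The choice $f=1$ gives $\mathbb P(\Omega^c)\le\Delta$. Hence $d_{TV}(Y^\circ,\mathcal N(0,\Gamma))\le\Delta$.

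For the link $1+a$ we have $\pi'=0$ and $\alpha=1$, so $Y^\circ+m=Y$. This proves Theorem 2.1.

For the link $e^a$, every point of $N$ has the mark $(1,0)$. Thus $Y^\circ+m=S+R$, where $R$ is a function of $(N',G)$. This proves Theorem 2.4 a).

For b), differentiate $\pi'(e_a-1)=O(a^3)$ twice at zero. This is permitted by (3), since $|w|\le2\varepsilon v$ on the support of $\kappa$. We obtain $\pi'(w)=0$ and $\pi'(w^2)=\pi'(v)\le C\varepsilon$.

Given $N'$, the variable $\langle s,R\rangle$ is Gaussian. Its conditional mean has second moment at most $C\varepsilon\,s^\top\Sigma s$. Its conditional variance is at least $\eta\,s^\top\Sigma s/2$ with probability at least $1-\Delta$. So, for small $c_0$ and every $s$,
$$\mathbb P(\langle s,R\rangle\ge0)\ge\tfrac12-C\sqrt{c_0}-\Delta\ge\tfrac13-\Delta .$$
On the event $E=\{\sup_s\langle s,S-m\rangle>x\}$, choose the first $s\in\mathcal S$ that exceeds $x$. Independence of $R$ and statement a) give
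$$(\tfrac13-\Delta)\,\mathbb P(E)\le\mathbb P\Big(\sup_s\langle s,\Gamma^{1/2}G\rangle>x\Big)+\Delta,$$
and b) follows. ∎

## Appendix B. Consequences of Theorem 2.1

*Proof of Corollary 2.2.* Let $q=\eta/10$. Thin $N$ into independent PPPs $N_0,N_1$ with intensities $q\Lambda$ and $(1-q)\Lambda$, and put $\widehat\Sigma=q^{-1}\int\Phi\Phi^\top dN_0$.

Apply Lemma A.3 to $N_0$ with $H=\pm q\Phi\Phi^\top$, $D=(\pm q^2+q^3)\Sigma$ and $s=2t$. Outside an event of probability at most $\Delta$,
$$\pm(\widehat\Sigma-\Sigma)\preceq q\Sigma+2tq^{-2}I .$$
When these bounds hold, the matrix
$$\Gamma_1=(1+q)(\widehat\Sigma+2tq^{-2}I)+C_0tq^{-2}I$$
satisfies (1) for $N_1$, with $q$ in place of $\eta$. Apply Theorem 2.1 to $N_1$ conditionally on $N_0$, and set $\widehat m=Y/(1-q)$ and $\widehat\Gamma=\Gamma_1/(1-q)^2$. The bound on $\widehat\Gamma$ follows from $(1+q)^2/(1-q)^2\le1+\eta$. ∎

*Proof of Corollary 2.3.* Let $q=\eta/20$, and let $\bar X$ be the mean of the first $\lceil qn\rceil$ observations. By the bounded differences inequality, $|\bar X-\mathbb EX_1|^2\le6t/(qn)$ with probability at least $1-e^{-t}$.

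From the remaining observations take a Poisson number with mean $n'=(1-3q)n$. They suffice except with probability $e^{-q^2n/2}\le e^{-t}$. Given $\bar X$, apply Corollary 2.2 with parameter $\eta/4$ and $\Phi(x)=(x-\bar X)/2$, and call the result $(Y,\Gamma')$. Here $\operatorname{tr}\Sigma\le n$ and
$$4\Sigma/n'\preceq\operatorname{Cov}(X_1)+|\bar X-\mathbb EX_1|^2I .$$
The statistics $\widehat m=\bar X+2Y/n'$ and $\widehat\Gamma=4\Gamma'/n'^2$ have the stated properties. ∎

*Proof of Proposition 3.1.* Take $\Phi=\psi/\sqrt{Bk}$ and $\varrho=n\lambda_+/(Bk)$. Then $\Sigma\preceq\varrho I$ and $\operatorname{tr}\Sigma\le n\lambda_+$. The matrix $\Gamma=(1+\eta)\varrho I$ satisfies (1) with $\eta/2$ in place of $\eta$ and $t=\eta^3\varrho/(8C_0)$. Set $\widetilde\beta=\sqrt{Bk}\,Y/n$. If $t<1$, the claimed bound is trivial. ∎

## Appendix C. Proof of Theorem 3.2

Constants now depend on $B,\lambda_-,\lambda_+$. We may assume that $\eta^3n/k$ is large and $r$ is small, since otherwise (2) is trivial. Call an error *negligible* if it is at most $Cn\exp(-c\eta^3n/k)$. Put $\omega=1+3\eta$.

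### C.1. Local experiments

Let $\nu$ be a measure of mass at most $C$, let $|\Phi|\le1$, and suppose that
$$\Sigma_0=\int\Phi\Phi^\top d\nu\succeq(c/k)I .$$
Consider the parameters $\theta$ for which $a=\langle\theta,\Phi\rangle$ satisfies $|a|\le c_0\eta$. For $n\le s\le Cn$, the following two simulations have negligible error.

**(I)** *A PPP with unknown intensity $sg\,d\nu$, where $0\le g\le1+c_0\eta$, yields $\mathcal N(\int\Phi g\,d\nu,\ \omega\Sigma_0/s)$.*

Indeed, $\Gamma=\omega s\Sigma_0$ satisfies (1) with $t=c\eta^3s/k$. Apply Theorem 2.1 and divide by $s$.

**(II)** *For each link $\varphi$, an observation with law $\mathcal N(\theta,(\omega s\Sigma_0)^{-1})$ yields a PPP with intensity $s\varphi(a)\,d\nu$.*

To prove this, use Section A.2 with $\Lambda=s\nu$ and the same $\Gamma$ and $t$. The observation is equivalent to one from $Q_\theta=\mathcal N(\Gamma\theta,\Gamma)$. Let $K(y,\cdot)$ be the conditional law of $N$ given $\Omega$ and $Y^\circ=y$. It does not depend on $\theta$. Put
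$$Q'_\theta(dy)=e^{\langle\theta,y\rangle-\theta^\top\Gamma\theta/2}\,\mathbb P(Y^\circ\in dy,\ \Omega).$$
Integrating out $G$ gives $KQ'_\theta=\mathbb E[\mathcal E_1;N\in\cdot\,,\Omega]$. By Lemma A.2 b),
$$\mathbb E[\mathcal E_1\mid N]=\prod_i\varphi(a(X_i))\,\exp\Big(-\int(\varphi(a)-1)\,d\Lambda\Big).$$
This is the likelihood ratio of the target law $P_\theta$, so $KQ'_\theta\le P_\theta$. By (6), $Q'_\theta-Q_\theta$ has variation norm at most $\operatorname{tr}(\Sigma)e^{-t}$. Hence $d_{TV}(KQ_\theta,P_\theta)\le\operatorname{tr}(\Sigma)e^{-t}$.

### C.2. From Poisson to white noise

Changing $\lambda$ to $\lambda'$ changes either experiment by at most $C\sqrt n\,\|\sqrt\lambda-\sqrt{\lambda'}\|$ in total variation. At a cost of $C\sqrt n\,r$, we may therefore assume that $\lambda\in\mathcal V$, that $\lambda_-/2\le\lambda\le2\lambda_+$, and that $\sqrt\lambda$ is within $Cr$ of $\mathcal V$.

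Split off an independent sample of size $\eta n$, and let $\lambda_0\in\mathcal V$ be the projection estimator computed from it. The projection kernel $\langle\psi(x),\psi(\cdot)\rangle$ is bounded by $Bk$ and has squared norm at most $Bk$. Bernstein's inequality at the points of $\mathcal D$ and (A2) show that, for any fixed $c'>0$, we have $\|\lambda_0-\lambda\|_\infty\le c'\eta$ outside an event of negligible probability. We round the coefficients of $\lambda_0$ to rationals, so that only countably many kernels are needed, and condition on $\lambda_0$.

Take $\nu=\lambda_0\mu$ and $\Phi=\psi/(R\lambda_0)$, with $R=C\sqrt k$. Then $\lambda=\lambda_0(1+a)$, where $a=\langle\theta,\Phi\rangle$ and $|a|\le c_0\eta$. Starting from a PPP with intensity $\omega^3n\lambda$, proceed in three steps.

1. By (I) and an affine map, obtain $\mathcal N(\theta,(\omega^2n\Sigma_0)^{-1})$.
2. By (II) with $\varphi(a)=2\sqrt{1+a}-1$, obtain a PPP with intensity $\omega n\,(2\sqrt{\lambda\lambda_0}-\lambda_0)\,d\mu$.
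3. Apply (I) with the features $\psi/(R\sqrt{\lambda_0})$, for which $\Sigma_0=R^{-2}I$. This is allowed because $0\le\varphi(a)\le1+a$. After an affine map, obtain $\mathcal N(\int2\sqrt\lambda\,\psi\,d\mu,\ I/n)$.

Adjoin pure noise on the orthogonal complement of $\mathcal V$. This gives $\mathcal G_n$ up to a further error $C\sqrt n\,r$.

### C.3. From white noise to Poisson

Now we may assume that $g=\sqrt\lambda\in\mathcal V$. A sample of size $\eta n$, Gaussian tail bounds and (A2) give $g_0\in\mathcal V$ with $\|g_0-g\|_\infty\le c'\eta$, again up to a negligible probability.

Take $\nu=g_0^2\mu$ and $\Phi=\psi/(Rg_0)$, so that $\Sigma_0=R^{-2}I$ and $g=g_0(1+a/2)$. The drift is $2g=2g_0+\langle\theta,\psi\rangle/R$. Thus $\mathcal G_{\omega n}$ yields $\mathcal N(\theta,(\omega n\Sigma_0)^{-1})$. By (II) with $\varphi(a)=(1+a/2)^2$, we obtain a PPP with intensity $n\lambda\,d\mu$.

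Each direction uses a total sample size of at most $(\omega^3+\eta)n\le(1+64\eta)n$. Replacing $\eta$ by $\eta/64$ completes the proof. ∎

## Appendix D. Proof of Theorem 3.3

For sufficiency, apply Theorem 3.2 with $r=0$ and $\eta_n=(k_n\log n/n)^{1/4}$.

Conversely, suppose that $n/k_n\le c_1\log n$ along a subsequence. Group the cells into at least $\sqrt n$ disjoint blocks of equal length $M/n$, with $c_1\log n\le M\le2c_1\log n$. Let $\lambda_j$ equal $y\lambda_+$ on block $j$ and $\lambda_+$ elsewhere, where $y=(1-s)^2$. At sample size $n$, the Kullback–Leibler divergences of $\lambda_j$ from the constant $\lambda_+$ in the two experiments are
$$K_G=2M\lambda_+s^2,\qquad K_P=M\lambda_+(y\log y-y+1)=M\lambda_+\big(2s^2-\tfrac23s^3+O(s^4)\big).$$
Fix $s>0$ so small that $y\lambda_+\ge\lambda_-$ and $K_P<K_G\le\frac12\log n$. Define $\eta_0>0$, which does not depend on $n$, by $K_G=(1+3\eta_0)K_P$. Consider the problem of identifying $j$ among the first $J=\lfloor e^{(1+2\eta_0)K_P}\rfloor\le\sqrt n$ hypotheses.

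In $\mathcal G_n$ the standardized block integrals are independent normal variables, one of which is shifted down by $\sqrt{2K_G}$. Since $\sqrt{2K_G}-\sqrt{2\log J}\to\infty$, choosing the smallest succeeds with probability tending to one.

In $\mathcal P_{(1+\eta_0)n}$, let $L_j$ be the likelihood ratio of $\lambda_j$ against $\lambda_+$. For every $x$, the average success probability of any rule is at most
$$\mathbb P_{\lambda_1}(\log L_1>x)+e^x/J .$$
Under $\lambda_1$, the variable $\log L_1$ has mean $(1+\eta_0)K_P$ and variance $O(K_P)$. With $x=(1+\frac32\eta_0)K_P$, both terms tend to zero.

Hence $\delta(\mathcal P_{(1+\eta_0)n},\mathcal G_n)\to1$ along the subsequence. By thinning, the same holds with any $\eta_n\le\eta_0$ in place of $\eta_0$. ∎

## References

[AW02] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48 (2002).

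[BBH18] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT* (2018).

[BCLZ04] L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32 (2004).

[Ben03] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113 (2003).

[Bla47] D. Blackwell. Conditional expectation and unbiased sequential estimation. *Ann. Math. Statist.* 18 (1947).

[BM01] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3 (2001).

[BZ98] L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26 (1998).

[Car02] A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30 (2002).

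[CCKK26] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[CMU26] M. D. Cattaneo, R. P. Masini and W. G. Underwood. Higher-order Yurinskii coupling. arXiv:2611.41795.

[EMZ20] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48 (2020).

[HKZ12] D. Hsu, S. M. Kakade and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.* 17 (2012).

[KO94] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4 (1994).

[KR05] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33 (2005).

[Kro16] M. Kroll. Concentration inequalities for Poisson point processes with application to adaptive intensity estimation. arXiv:1612.07901.

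[LBP24] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint (2024).

[LZ07] M. G. Low and H. H. Zhou. A complement to Le Cam's theorem. *Ann. Statist.* 35 (2007).

[MW15] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.* 43 (2015).

[NP05] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15 (2005).

[Nus96] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24 (1996).

[Por86] S. Portnoy. On the central limit theorem in $\mathbb R^p$ when $p\to\infty$. *Probab. Theory Related Fields* 73 (1986).

[Rey03] P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* 126 (2003).

[RS18] K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* 1 (2018); arXiv:1608.01824.

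[Ste45] C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16 (1945).
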